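# Can Agents with Causal Misperceptions Fool Themselves?

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent forecasts one variable from one signal by fitting a directed acyclic graph to long-run data. Spiegler (2020) showed that such forecasts are correct on average whenever the data are jointly normal. However, the data depend on the forecast. I show that an economy with linear equations, normal shocks and a unique rational-expectations equilibrium can have nonlinear equilibria with systematically biased forecasts, and I characterize the graphs for which this is possible. If the agent regards the signal as relevant to the forecast variable but not as its direct cause, normal shocks do not enlarge the class of safe graphs: he has biased equilibria on an open set of such economies if and only if some distribution can fool him. In a Phillips-Curve example and a class of Muth economies, I find the exact conditions under which bias can arise.

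## 1 Introduction

An agent who fits a wrong causal model to correct data makes forecast errors. Spiegler (2020) identified two safeguards that make these errors cancel on average. One lies in the agent's model: it suffices that his graph is *perfect*, meaning that any two direct causes of a variable are linked. The other lies in the data: under a multivariate normal distribution, every graph is unbiased. Spiegler inferred that in an economy with linear equations and normal shocks, bias requires a manipulator who plays a nonlinear strategy.

This inference presumes that such an economy generates normal data. But the agent's forecast is one of the economy's inputs, and his causal model imposes no functional form on it. A nonlinear forecast generates non-normal data, which the model may misread in exactly the way that justifies the forecast. This paper asks which causal models allow the loop to close.

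*Example 1.1: A boom that nobody engineers*

A central bank takes a normally distributed action $a$, which has no direct effect on anything. Inflation is $\pi\sim N(0,1)$. The public observes $a$ and forms an inflation forecast $e(a)$. Output is
$$y=\pi-e(a)+\eta,\qquad \eta\sim N(0,\sigma^2),$$
where $a,\pi,\eta$ are independent. Under rational expectations, $e=0$ and average output is zero.

Now suppose that the public's causal model is $\pi\to a\leftarrow y$. It regards inflation and output as unrelated, and policy as a reaction to both. I show in Section 4.1 that if $\sigma\ge1$, the only equilibrium is still $e=0$. If $\sigma<1$, there are equilibria in which the public raises its forecast whenever $a$ crosses a threshold. When these inflation scares occur less than half of the time, the model exaggerates their frequency. The public then underestimates inflation on average, and output stays above its natural level.

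*Overview of the model and the main results*

Section 2 defines linear-normal economies with one signal and one forecast. Section 3 characterizes the graphs that have a biased equilibrium in some such economy. The agent must regard the signal as relevant, and his forecast must draw on a variable that he can be fooled about and that he does not view as a direct effect of the signal.

Section 4 solves Example 1.1. It then studies Muth economies, in which the forecast affects only the variable being forecast. When this variable is perceived as neither a cause nor a direct effect of the signal, a single variance essentially separates uniqueness from unbounded bias, however weak the feedback.

Section 5 addresses robustness. When the signal is not a perceived direct cause of the forecast variable, the biased equilibria of Section 3 persist on an open set of economies, including economies with informative signals.

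## 2 The Model

There is a signal $x_0\sim N(0,1)$ and a vector of variables $x=(x_1,\dots,x_n)$. The agent forecasts a fixed variable $x_i$, $i\ne0$. A *rule* is a measurable function $e$ with $E|e(x_0)|<\infty$.

**Definition 1** *A **linear-normal economy** is a triple $(b,\gamma,\Sigma)$, where $b,\gamma\in\mathbb R^n$, $\gamma_i\neq1$ and $\Sigma$ is positive definite. Given a rule $e$, the objective distribution $p$ is generated by*
$$x=bx_0+\gamma e(x_0)+\xi,\qquad \xi\sim N(0,\Sigma)\text{ independent of }x_0 .$$

Because $\gamma_i\ne1$, there is a unique rational-expectations equilibrium, $e(x_0)=b_ix_0/(1-\gamma_i)$.

The agent's causal model is a directed acyclic graph (DAG) $R$ on $\{0,\dots,n\}$. Let $R(l)$ be the set of parents of node $l$. As in Spiegler (2016, 2020), his belief is the density
$$p_R(x_0,x)=\prod_{l=0}^n p(x_l\mid x_{R(l)}). \tag{1}$$
Expectations under $p$ and $p_R$ are written $E$ and $E_R$.

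**Definition 2** *A rule $e$ is an **equilibrium** if $e(x_0)=E_R(x_i\mid x_0)$ almost surely, where $p$ is generated by $e$. Its **bias** is $Ee(x_0)-Ex_i=(1-\gamma_i)Ee(x_0)$.*

An affine rule generates normal data. By Spiegler's Proposition 7, an affine equilibrium is therefore unbiased. More generally, every odd rule has zero bias, so a biased equilibrium must break the economy's symmetry.

## 3 General Results

A *v-collider* is a configuration $h\to k\leftarrow h'$ in which $h$ and $h'$ are not linked. Call $k$ its *bottom*. Define three kinds of node sets:

- $B$ consists of $0$ and its ancestors.
- $C$ consists of the children of $0$.
- For $j\neq0$, $A_j$ consists of $j$ and the nodes that have a directed path to $j$ avoiding $0$.

The signal is *relevant* for $j$ if $A_j\cap(B\cup C)\ne\varnothing$. Otherwise, $0$ and $j$ have no common ancestor, and $x_0$ and $x_j$ are independent under every $p_R$.

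### 3.1 Exposed Variables

**Definition 3** *A node $j\neq0$ is **exposed** if either of the following holds:*

*(E1) Some v-collider has its bottom in $A_j$.*

*(E2) $A_j\cap B\ne\varnothing$, and some v-collider has its bottom in $B$.*

Exposure restates the failure of the $d$-separation condition in Spiegler's Proposition 4. Note that if $j\in A_l$ is exposed, then so is $l$. The next lemma is the sufficiency part of his result, for densities. Write $\bar p=p(x_0)p_R(x\mid x_0)$ for the agent's average belief.

**Lemma 1 (Spiegler (2020))** *If $j$ is not exposed, then $\bar p(x_j)=p(x_j)$ for every positive density $p$.*

**Proof.** In a DAG without v-colliders, a nonempty parent set consists of its last member and some of that member's parents. By induction along a topological order, (1) preserves the joint marginal of each node and its parents.

If $A_j\cap B\ne\varnothing$, then $A_j\cup B$ is closed under taking parents and contains no v-collider. The marginals of $x_0$ and $x_j$ are thus correct, which gives the claim.

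Otherwise, $p_R(x_{A_j}\mid x_0)=\prod_{l\in A_j}p(x_l\mid x_{R(l)})$. On $A_j\cup\{0\}$, $\bar p$ is then the belief given by the induced subgraph, which has no v-collider. ■

### 3.2 Self-Sustaining Bias

**Proposition 1** *Some linear-normal economy has a biased equilibrium if and only if the signal is relevant for $i$ and $A_i$ contains an exposed node that is not a child of $0$. In this case, one can take $b=0$ and a rule with two values. Unless $i\in R(0)$, one can also make $|\gamma_i|$ arbitrarily small.*

**Proof of necessity.** If the signal is not relevant, every equilibrium is constant, hence unbiased.

Now suppose that all exposed nodes in $A_i$ belong to $C$. I show by induction along a topological order that every $x_l$, $l\in A_i$, has the same mean under $\bar p$ as under $p$. If $l\notin C$, this follows from Lemma 1.

Let $l\in C$. Put $m=bx_0+\gamma e(x_0)$ and $P=R(l)\setminus\{0\}\subseteq A_i$. Given $x_0$, the vector $x$ is normal with covariance $\Sigma$. Under both $p$ and $\bar p$, the residual $x_l-m_l-\beta'(x_P-m_P)$ is therefore a centered normal variable, where $\beta$ is the regression coefficient of $\xi_l$ on $\xi_P$. The two means of $x_l$ agree because those of $x_P$ do. ■

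Sufficiency is proved in the Appendix. The construction lets the forecast switch between two regimes, one of which is rare. Whenever the agent explains a variable without reference to the signal, he implicitly infers the regime from that variable's perceived causes. Neglected correlation distorts the spread of these causes. Because the inferred probability of a rare regime is locally convex in the evidence, an error in spread becomes an error in mean. The proof shows that these errors do not cancel, for any graph that satisfies the condition.

To illustrate, $0\to i\leftarrow h$ is the graph of Spiegler's leading example. This agent can be fooled by a nonlinear policy, but he cannot fool himself. He can do so if the collider acts through a mediator ($0\to k\leftarrow h$ and $k\to i$), or if the graph is $i\to0\leftarrow h$.

**Corollary 1** *Suppose that the signal is relevant for every variable. All equilibria are unbiased, for every forecast variable and every linear-normal economy, if and only if the bottom of every v-collider and all of its descendants are children of $0$.*

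**Proof.** By Proposition 1, unbiasedness holds exactly when all exposed nodes lie in $C$. If some bottom lies in $B$, its parents are exposed and lie outside $C$, and the stated condition fails too. Otherwise, the exposed nodes are exactly the bottoms and their descendants. ■

## 4 Two Applications

### 4.1 Monetary Policy

Return to Example 1.1, where $x_0=a$ and $x_i=\pi$. Average output equals minus the bias. Fix a threshold $\bar a$, and let $s=\mathbf 1\{a>\bar a\}$ and $q=p(s=1)$. A *threshold rule* has the form $e=c+ds$ with $d>0$.

**Proposition 2** *If $\sigma\geq1$, the unique equilibrium is $e=0$. If $\sigma<1$, then for every $q\in(0,1)$ some threshold rule is an equilibrium, and average output in any such equilibrium has the sign of $\frac12-q$. Moreover, when $\sigma<1$, the adjustment process $\dot e=E_R(\pi\mid\cdot)-e$ converges to such an equilibrium from every threshold rule.*

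**Proof.** Let $z=\pi-y=e(a)-\eta$. Then $p(a\mid\pi,y)=p(a\mid z)$. Under $p_R$, $\pi$ and $y$ are drawn independently from their true marginals, and $a$ is then drawn from $p(a\mid z)$.

Put $h(z)=E(e\mid z)$, so that $h'(z)=\operatorname{Var}(e\mid z)/\sigma^2$. In equilibrium, $E_Re^2\le E_R\pi^2=1$. Gaussian integration by parts in $\pi$ gives
$$E_Re^2=E_R[\pi e]=E_R[\pi h(z)]=E_Rh'(z)=\frac{E_Re^2-E_Rh(z)^2}{\sigma^2}.$$
If $\sigma\ge1$, this forces $h\equiv0$. Then $h'\equiv0$, and so $e=0$, which is indeed an equilibrium.

Let $\sigma<1$ and consider a threshold rule. Put $k(z)=p(s=1\mid z)$ and $\hat q=E_Rk(z)$. The fitted forecast depends only on $s$ and has mean zero under $p_R$. It therefore equals $\Delta\cdot(s-\hat q)$, where the same integration by parts gives
$$\Delta(d)=\frac{E_R[\pi s]}{\hat q(1-\hat q)}=\frac d{\sigma^2}\cdot\frac{E_R[k(1-k)]}{\hat q(1-\hat q)}.$$
Neither $\Delta$ nor $\hat q$ depends on $c$. As $d\to0$, $\Delta(d)/d\to\sigma^{-2}>1$. As $d\to\infty$, $\hat q\to q$, and $\Delta\le(\hat q(1-\hat q))^{-1/2}$ stays bounded.

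The adjustment process is $\dot d=\Delta(d)-d$, $\dot c=-\hat q\Delta(d)-c$. From any $d>0$, it thus converges to a rest point with $d>0$. Average output at such a point is $(\hat q-q)d$.

It remains to sign $\hat q-q$. Measure $z$ from $c+d/2$. Let $\phi_\pm$ and $\psi_\pm$ be the normal densities with means $\pm d/2$ and variances $\sigma^2$ and $\sigma^2+2$, respectively. Under $p_R$, $z$ has density $q\psi_++(1-q)\psi_-$. Hence
$$\hat q-q=q(1-q)\int\frac{\psi_-\phi_+-\psi_+\phi_-}{q\phi_++(1-q)\phi_-}\,dz .$$
The numerator is odd, and positive for $z>0$. For $z>0$, the denominator at $-z$ minus its value at $z$ has the sign of $\frac12-q$. So does the integral. ■

*Comment: Magnitude and stability*

As $\sigma\to0$, the equilibrium conditions become $\hat q=q\Phi(u)+(1-q)\Phi(-u)$ and $4u\hat q(1-\hat q)=\Phi'(u)$, where $u=d/\sqrt8$ and $\Phi$ is the standard normal distribution function. For $q=0.1$, they give $\hat q\approx0.38$ and average output of about $0.31$ standard deviations of inflation.

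The convergence result means that an arbitrarily small initial reaction to a threshold grows. It does not assert stability against perturbations outside the class of threshold rules.

### 4.2 Bubbles in a Muth Economy

Suppose that $\gamma_l=0$ for all $l\ne i$, and $0<|\gamma_i|<1$. As in Muth (1961), a price responds to its own forecast and to exogenous shocks. The signal may be informative. Assume that $i\notin B\cup C$.

Consider the following experiment. Given $x_0$, draw the perceived causes $x_{R(i)}$ from $p_R(\cdot\mid x_0)$. Then draw a new signal $x_0'$ from $p(\cdot\mid x_{R(i)})$. Both steps involve only exogenous normal variables, so
$$x_0'=\rho x_0+\tau Z,\qquad Z\sim N(0,1),\quad\tau>0,$$
where $\rho$ and $\tau$ do not depend on the rule. When $R$ is perfect, $x_0'$ has the same distribution as $x_0$, and thus $\rho^2+\tau^2=1$.

**Proposition 3** *In this setting, suppose that $\gamma_i\rho\ne1$.*

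*(i) If $\rho=0$ or $\rho^2+\tau^2\le1$, the equilibrium is unique, linear and unbiased.*

*(ii) Otherwise, every real number is the bias of some equilibrium with a smooth rule. If $|\rho|>1$, the rule can be chosen to have polynomial growth.*

**Proof.** Define $\mathcal Kf(u)=Ef(\rho u+\tau Z)$. We have $E(x_i\mid x_{R(i)})=\gamma_iE(e\mid x_{R(i)})$ plus a linear function of $x_{R(i)}$. The equilibrium condition is therefore
$$e(u)=\gamma_i\mathcal Ke(u)+\kappa u$$
for some constant $\kappa$. Its solutions are $\kappa u/(1-\gamma_i\rho)+f(u)$, where $E|f(x_0)|<\infty$ and $f=\gamma_i\mathcal Kf$. When $|\rho|\neq1$, put $v=\tau^2/|1-\rho^2|$.

(i) If $\rho=0$, then $f$ is constant, hence zero. If $\rho^2+\tau^2\le1$, then $|\rho|<1$ and $v\le1$. The distribution $N(0,v)$ is invariant for $\mathcal K$ and has a bounded density with respect to $N(0,1)$. In $L^1(N(0,v))$, we get $\|f\|\le|\gamma_i|\,\|f\|<\infty$, so $f=0$.

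(ii) It suffices to find a smooth complex solution $f$ with nonzero mean, and to take real parts of its complex multiples. When $|\rho|\ne1$, choose $\alpha\in\mathbb C$ with $\gamma_i|\rho|^\alpha=1$.

If $|\rho|>1$, then $\operatorname{Re}\alpha>0$. Take $f(u)=E|u+\sqrt vZ|^\alpha$. Since $v+\tau^2=\rho^2v$, we have $\mathcal Kf=|\rho|^\alpha f$. The mean of $f$ is a nonzero multiple of $\Gamma((\alpha+1)/2)$.

If $0<|\rho|<1$, then $\operatorname{Re}\alpha<0$ and $v>1$. Take
$$f(u)=\int_0^\infty t^{-\alpha-1}\cosh(tu)\,e^{-vt^2/2}\,dt .$$
The operator $\mathcal K$ replaces $t$ with $|\rho|t$ in $\cosh(tu)e^{-vt^2/2}$, so again $\mathcal Kf=|\rho|^\alpha f$. Because $v>1$, the mean converges absolutely. It is a nonzero multiple of $\Gamma(-\alpha/2)$.

The Gamma function has no zeros, which settles both cases. If $|\rho|=1$, take $f(u)=\cosh(\alpha u)$ with $\gamma_ie^{\alpha^2\tau^2/2}=1$. Its mean is $e^{\alpha^2/2}\neq0$. ■

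For example, let $x_0$ be news about a firm, $x_1$ its revenue, $x_2$ its cost and $x_3$ its share price. The agent's graph is $0\to1\to3\leftarrow2$. If $E(x_0\mid x_1,x_2)=w_1x_1+w_2x_2$, then
$$\rho^2+\tau^2-1=-2w_1w_2\operatorname{Cov}(x_1,x_2).$$
An arbitrarily small neglected covariance of the right sign can thus permit arbitrarily large bias.

Concretely, let $x_2=x_0+\xi_2$ and $x_1=x_0+x_2+\varepsilon$, where $\xi_2$ and $\varepsilon$ are independent with variances $1$ and $\frac14$. Then $\rho=\frac43$ and $\tau^2=\frac{11}9$. When $\gamma_3=\frac9{16}$, adding any multiple of $x_0^2+\frac{11}7$ to the linear equilibrium gives another equilibrium.

Like other bubbles, these equilibria rely on unbounded forecasts. Those of Propositions 1 and 2 do not.

## 5 An Extension: Informative Signals

The signal in the construction behind Proposition 1 is a pure sunspot. The next result shows that this is inessential when the signal is not a perceived direct cause of $x_i$.

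**Proposition 4** *Suppose that the signal is relevant for $i$ and that $0\notin R(i)$. The following are equivalent:*

*(i) Node $i$ is exposed.*

*(ii) Some positive density $p$ satisfies $\bar p(x_i)\ne p(x_i)$.*

*(iii) Some linear-normal economy has a biased equilibrium.*

*(iv) There is a nonempty open set of linear-normal economies, each of which has a biased equilibrium with at most linear growth.*

For these graphs, linear equations and normal shocks provide no guarantee beyond what the graph itself provides.

The implications (iv)$\Rightarrow$(iii)$\Rightarrow$(ii)$\Rightarrow$(i) follow from the definitions and Lemma 1. The Appendix proves (i)$\Rightarrow$(iv). The difficulty is that once $b\neq0$, extreme signals move the economy far from either regime. The rule must solve the equilibrium condition there as well, and this changes the data to which the model is fitted.

## 6 Related Literature

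The belief model is due to Spiegler (2016). Ambuehl et al. (2026) survey the subsequent work. The closest paper is Spiegler (2020), from which I take the notion of bias, the Phillips-Curve setting and Lemma 1. His proposition on normal distributions is unaffected by my results. Applying it to an economy with normal shocks, however, requires a selection among equilibria.

Eliaz et al. (2021) study how DAGs distort the variances and correlations of a given normal distribution. Here, such distortions change equilibrium means. Ellis et al. (2026) let traders fit trees to endogenous prices, and study linear equilibria.

Sunspot equilibria go back to Cass and Shell (1983). Branch et al. (2022) showed that misspecified regressions can sustain them even when the rational-expectations equilibrium is unique. That possibility is therefore not new. What I add is a permanent error in the mean, under nonparametric estimation, and the graphical condition that governs it. The adjustment process in Section 4.1 is the expectational-stability dynamic of Evans and Honkapohja (2001).

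Nonlinear solutions of linear-normal problems appear in Witsenhausen (1968) and in the discontinuous asset-market equilibria of Pálvölgyi and Venter (2015). The equilibria of Section 4.2 are static relatives of the intrinsic bubbles of Froot and Obstfeld (1991), and the eigenfunctions used there are classical. The continuous-selection method behind Proposition 4 comes from the theory of differential inclusions.

## 7 Conclusion

Systematic fooling does not require a manipulator. When forecasts feed back into the data, a wrong causal model can create the non-normality that makes it biased. The general results here concern existence. Which biased equilibria survive unrestricted learning dynamics remains open.

## Appendix: Proofs

### Preliminaries

Nodes outside $A_i\cup B$ integrate out of (1), so I delete them. Let $O$ be the set of nodes other than $0$ and its children. Put $P_l=R(l)\setminus\{0\}$ and $F_l=P_l\cup\{l\}$.

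Suppose that $x=m(x_0)+\xi$, and let $\nu$ be the distribution of $m(x_0)$. For a set $S\not\ni0$, let $\phi_S$ be the density of $\xi_S$, and define
$$L_S^m(x)=m_S'\Sigma_S^{-1}x_S,\qquad W_S(x)=\int e^{L_S^m(x)-L_S^m(m)/2}\,\nu(dm).$$
Then $p(x_S\mid x_0)=\phi_Se^{L^m_S-L^m_S(m)/2}$ at $m=m(x_0)$, and $p(x_S)=\phi_SW_S$. Substituting in (1),
$$p_R(x\mid x_0)\ \propto\ \hat\phi(x)\,e^{\Lambda^m(x)}\,w_\nu(x), \tag{2}$$
where
$$\hat\phi=\prod_{l\ne0}\frac{\phi_{F_l}}{\phi_{P_l}},\qquad \Lambda^m=L^m_{P_0}+\sum_{l\in C}(L^m_{F_l}-L^m_{P_l}),\qquad w_\nu=\frac1{W_{P_0}}\prod_{l\in O}\frac{W_{F_l}}{W_{P_l}}.$$
The density $\hat\phi$ is centered normal. Hats denote its moments.

Let $T_\nu(m)$ be the mean of $x_i$ under (2), for any $m\in\mathbb R^n$. Translating both $\nu$ and $m$ by a vector adds that vector's $i$th coordinate to $T_\nu(m)$.

*Two regimes.* Let $s$ be the indicator of an upper tail of $x_0$ with probability $q$, and let $x=\delta s+\xi$. Define
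$$Y(u)=T_\nu(u\delta),\qquad \Delta=Y(1)-Y(0),\qquad \mathcal B=Y(0)+q\Delta-q\delta_i .$$
If $\Delta\notin\{0,\delta_i\}$, then by the translation property
$$e=\frac{Y(0)}{1-\gamma_i}+\Delta s\quad\text{is an equilibrium of }(0,\gamma,\Sigma),\ \gamma=\delta/\Delta,\text{ with bias }\mathcal B. \tag{3}$$

Drop the superscript $m=\delta$, and define
$$\lambda=\widehat{\operatorname{Cov}}(x_i,\Lambda),\quad c_S=\widehat{\operatorname{Cov}}(x_i,L_S),\quad H_S=\widehat{\operatorname{Cov}}(\Lambda,L_S),\quad Q_S=\tfrac12\big(\widehat{\operatorname{Var}}L_S-L_S(\delta)\big).$$
Here $W_S=1-q+qe^{L_S-L_S(\delta)/2}$. For $q\in[0,\frac12]$, $w_\nu$ and its derivatives grow at most exponentially in $|x|$. Thus $Y$ is smooth in all arguments. Its Taylor coefficients at $q=0$ are polynomials in Gaussian integrals, and are analytic in $(u,\delta,\Sigma)$. In particular,
$$Y(u)=\lambda u+q\,g(u)+O(q^2),\qquad g(u)=\sum_S\pm\,c_S\,e^{Q_S+uH_S}, \tag{4}$$
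where the sum runs over the factors $W_S^{\pm1}$ of $w_\nu$.

Let $\beta_l$ and $\sigma_l^2$ be the coefficient and residual variance in the regression of $\xi_l$ on $\xi_{P_l}$. Put $\eta_l=x_l-\beta_l'x_{P_l}$ and $\theta_l=\delta_l-\beta_l'\delta_{P_l}$. Under $\hat\phi$, the $\eta_l$ are independent with variances $\sigma_l^2$.

Write $x_i=\sum_lt_l\eta_l$, so that $\delta_i=\sum_lt_l\theta_l$. We have $t_i=1$, and $t_l=0$ outside $A_i$. The identity $L_{F_l}-L_{P_l}=\theta_l\eta_l/\sigma_l^2$ gives
$$Q_{F_l}=Q_{P_l},\qquad c_{F_l}-c_{P_l}=t_l\theta_l,\qquad \lambda=c_{P_0}+\sum_{l\in C}t_l\theta_l .$$
Therefore $\mathcal B=q\mathcal B_1+O(q^2)$, where
$$\mathcal B_1=g(0)+\lambda-\delta_i=\sum_{l\in O}t_l\theta_l\big(e^{Q_{P_l}}-1\big)-c_{P_0}\big(e^{Q_{P_0}}-1\big). \tag{5}$$

Below, $\equiv$ denotes equality for all $(\delta,\Sigma)$. I use three observations.

**(a) Distinct exponents cannot cancel.** Let $a_k$ be linear forms and $Q_k$ pairwise distinct quadratic forms in $\delta$, with coefficients analytic in $\Sigma$. If $\sum_k a_ke^{Q_k}\equiv0$, then every $a_k\equiv0$. To see this, fix a generic point, where the $Q_k$ have distinct values, and rescale $\delta$.

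**(b) The test point at a node $r\neq0$.** Let $\xi_l=\sum_{k\in P_l}\xi_k+\zeta_l$, with independent centered normal $\zeta_l$. Give $\zeta_r$ variance $1$ and the others variance $\epsilon$. Take $\delta=\operatorname{Cov}(\xi,\zeta_r)$.

Then $\hat\phi$ is the true density of $\xi$, every $Q_S$ is zero, and $\theta_l=\mathbf 1\{l=r\}$. Moreover, $L_S$ is the projection of $\eta_r$ on $x_S$ under $\hat\phi$. As $\epsilon\to0$, $L_S$ tends to $\eta_r$ in mean square if $r\in A_l$ for some $l\in S$. Otherwise $L_S=0$. Hence $\Lambda\to\eta_r$ if $r\in B\cup C$. If also $r\in A_i$, then $\lambda\to t_r\ge1$.

**(c) Neglected correlation propagates.** Let $h\to k\leftarrow h'$ be a v-collider with $h,h'\ne0$. Suppose that a directed path, possibly trivial, leads from $k$ to $l$ and contains $0$ at most as its last node. Then $Q_{P_l}\not\equiv0$.

To see this, let $\xi_h$ and $\xi_{h'}$ be correlated. If $k\ne l$, let $\xi_k$ be their sum plus noise, and let each later node before $l$ equal its predecessor plus noise. Make all other coordinates independent. Then $\hat\phi$ describes the same system with $\xi_h,\xi_{h'}$ independent. It distorts their covariance if $k=l$, and the variance of the predecessor of $l$ otherwise. In either case $\hat\Sigma_{P_l}\ne\Sigma_{P_l}$.

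**Lemma 2** *Let $i\in O$ be exposed. There is a dense set of $(\delta,\Sigma)$ at which $\mathcal B\neq0$ for all sufficiently small $q>0$. If the signal is relevant for $i$, one can also require that $\Delta$ differs from each of*
$$0,\quad\delta_i,\quad\lambda,\quad Y'(0),\quad Y'(1),\quad \partial_z\Delta(z\delta)\big|_{z=1}.$$

**Proof.** *Step 1: Some Taylor coefficient of $\mathcal B$ is not identically zero.*

*Case 1: (E2) holds.* By (c), $Q_{P_0}\not\equiv0$. If $\mathcal B_1\equiv0$, then (a) and (5) imply
$$\sum_{l\in O:\ Q_{P_l}\not\equiv0}t_l\theta_l\equiv c_{P_0}.$$
The set $A_i\cap B$ is closed under taking parents, so it contains a parentless node $r$. At the test point at $r$, the left side is zero, while $c_{P_0}=\lambda\to t_r\geq1$. This is a contradiction.

If (E2) fails, then (E1) holds and $i\notin B$. In particular, $i$ has no children. There are two further cases.

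*Case 2: The v-collider in (E1) does not involve $0$.* By (c), $Q_{P_i}\not\equiv0$. In (5), $\delta_i$ appears only through $\theta_i$, with coefficient $e^{Q_{P_i}}-1\not\equiv0$.

*Case 3: The v-collider is $0\to k\leftarrow h$.* Here $k\ne i$, because $i\in O$. Fix a directed path from $k$ to $i$. With independent standard normal noises, let
$$x_h=s+\text{noise},\qquad x_k=\alpha s+x_h+\text{noise},\qquad x_i=s+\text{noise}.$$
Let each intermediate node on the path equal its predecessor plus noise, and let all other variables be independent noise.

Under $p_R$, the signal has its true marginal. The variables other than $x_i$ obey the same equations, except that $x_h$ uses an independent copy $s'$ of $s$. Thus
$$x_{P_i}=\alpha sv_1+s'v_2+\xi_{P_i}$$
for nonzero vectors $v_1,v_2$ that do not depend on $\alpha$. Under $p$, the same formula holds with $s'=s$.

Let $\psi(s,s')$ be the expectation over $\xi$ of $E(x_i\mid x_{P_i})=p(s=1\mid x_{P_i})$ at this argument. Let $\langle\cdot,\cdot\rangle$ be the inner product given by $\Sigma_{P_i}^{-1}$, and note that $\delta_{P_i}=\alpha v_1+v_2$. Bayes' rule gives
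$$\psi(s,s')=q\,e^{\langle\delta_{P_i},\,\alpha sv_1+s'v_2\rangle}+O(q^2).$$
Consequently,
$$\begin{aligned}\mathcal B&=-q(1-q)\big[\psi(1,1)+\psi(0,0)-\psi(1,0)-\psi(0,1)\big]\\&=-q^2\big(e^{\langle\delta_{P_i},\alpha v_1\rangle}-1\big)\big(e^{\langle\delta_{P_i},v_2\rangle}-1\big)+O(q^3).\end{aligned}$$
Both exponents are nonzero polynomials in $\alpha$, so the coefficient of $q^2$ is not identically zero.

*Step 2: If the signal is relevant, then $\lambda\not\equiv0$ and $G:=g(1)-g(0)\not\equiv0$.*

The test point at any $r\in A_i\cap(B\cup C)$ gives $\lambda\not\equiv0$.

Suppose that $i\notin B$. Then $i$ belongs only to the set $F_i$, and $H_{F_i}=H_{P_i}$. The function $G$ is affine in $\delta_i$, with coefficient $e^{Q_{P_i}}(e^{H_{P_i}}-1)$. At the same test point, $r\ne i$ and $H_{P_i}\to1$. Thus $G\not\equiv0$.

Suppose that $i\in B$. Then all remaining nodes lie in $B$, and Case 1 applies. For a nonempty $S$ in (4), the test point at any $r\in S$ has $H_S\to1$ while all the $Q$'s vanish. Hence $Q_S+H_S\not\equiv Q_{S'}$ for every $S'$. By (a), $G\equiv0$ would force $g(0)\equiv0$. Then $\mathcal B_1\equiv\lambda-\delta_i$ would be linear in $\delta$. But (5) shows that $\mathcal B_1=O(|\delta|^3)$, so $\mathcal B_1\equiv0$, contrary to Case 1.

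*Step 3: Conclusion.*

We have $\Delta=\lambda+qG+O(q^2)$. Wherever $\lambda G\ne0$, $\Delta$ differs from $0$, $\delta_i$ and $\lambda$ for small $q>0$. The other three numbers have the form $\lambda+qX+O(q^2)$, where $X$ is $g'(0)$, $g'(1)$ or $\partial_zG(z\delta)|_{z=1}$.

Fix a point with $G\neq0$ and replace $\delta$ with $z\delta$. Then $G/z$ is a nonzero linear combination of functions $e^{\kappa z^2}$. It vanishes at $z=0$, so it is not constant. This shows that the third $X$ is not identically $G$. The functions $g'(0)/z$ and $g'(1)/z$ are linear combinations of functions $z^2e^{\kappa z^2}$. By linear independence, the first two are not identically $G$ either.

Finally, finitely many nonzero analytic functions on the connected domain of $(\delta,\Sigma)$ are simultaneously nonzero on a dense set. ■

### Proposition 1 (sufficiency)

If $i\in O$, then $i$ itself is exposed. Lemma 2 and (3) give a biased equilibrium. If $i\notin R(0)$, then $\lambda$ does not depend on $\delta_i$. We can then choose the parameters near a point with $\delta_i=0$ and $\lambda\ne0$, which makes $\gamma_i=\delta_i/\Delta$ arbitrarily small.

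Now let $i\in C$. Take a directed path within $A_i$ from an exposed node in $O$ to $i$. Let $j$ be its last node in $O$. This node is exposed.

Apply Lemma 2 to the target $j$, on the nodes $A_j\cup B$. We obtain a two-regime distribution with $\mathcal B^j\ne0$ and $\Delta^j\ne\delta_j$. (If the signal is not relevant for $j$, then $\Delta^j=0$, and we choose $\delta_j\ne0$.)

The nodes after $j$ on the path are children of $0$ and lie outside $A_j\cup B$. Let the first equal $x_j-\delta_js$ plus noise, and let each later one equal its predecessor plus noise. Make all remaining variables independent noise. The agent fits the new equations exactly, so
$$E_R(x_i\mid x_0)=E_R(x_j\mid x_0)-\delta_js .$$
Thus $\delta_i=0$, $\Delta=\Delta^j-\delta_j\ne0$ and $\mathcal B=\mathcal B^j\neq0$. Now (3) applies, with $\gamma_i=0$. ■

### Proposition 4, (i)$\Rightarrow$(iv)

Fix parameters as in Lemma 2. Let $\omega^*=(0,\gamma^*,\Sigma^*)$ be the economy in (3), and let $a^*=(a_0^*,a_1^*)$ be the two values of its equilibrium rule. For $a\in\mathbb R^2$, let $\iota(a)$ put mass $1-q$ on $\gamma^*a_0$ and mass $q$ on $\gamma^*a_1$. Put $\nu^*=\iota(a^*)$.

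For an economy $\omega=(b,\gamma,\Sigma)$ near $\omega^*$, define
$$f(u;x_0,\nu,\omega)=T_\nu(bx_0+\gamma u)-u .$$
A rule $e$ is an equilibrium if $e(x_0)$ is almost surely a zero of $f$, where $\nu$ is the distribution of $bx_0+\gamma e(x_0)$.

*Step 1: A uniform tail bound.*

Let $M=1+\max_s|\gamma^*a_s^*|$. For $\epsilon\in(0,1]$, let $\mathcal M$ be the set of distributions with
$$\int\exp\big((|m|-M)_+^2/\epsilon^2\big)\,\nu(dm)\le2 .$$
It is convex, and compact in the bounded-Lipschitz norm. The constants $K$ and $K_\epsilon$ below may change from line to line. They are uniform over $\nu\in\mathcal M$ and $\omega$ near $\omega^*$, and $K$ does not depend on $\epsilon$.

The inequality
$$L^m_S(x)\le KM|x|+(|m|-M)_+^2/\epsilon^2+K\epsilon^2|x|^2$$
bounds $\log W_S$ from above. Jensen's inequality gives $\log W_S\ge-K(1+|x|)$. Hence
$$|\log w_\nu(x)|\le K_\epsilon+K\epsilon^2|x|^2. \tag{6}$$

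The density proportional to $\hat\phi e^{\Lambda^m}$ is normal, with covariance $\hat\Sigma$ and a mean $\mu(m)$ that is linear in $m$. Denote expectation under it by $E_\mu$, and expectation under (2) by $\tilde E$. Fix a small $c>0$, and take $\epsilon$ small relative to $c$. Jensen's inequality, (6) and $|x|^2\le2|x-\mu|^2+2|\mu|^2$ give
$$c\,\tilde E|x-\mu|^2\le\log E_\mu\big[e^{c|x-\mu|^2}w_\nu\big]-E_\mu\log w_\nu\le K_\epsilon+K\epsilon^2|\mu|^2 .$$
Therefore $|T_\nu(m)-\mu_i(m)|\le K_\epsilon+K\epsilon|m|$.

At $\omega^*$, $\mu_i(\gamma^*)=\lambda/\Delta\neq1$. Fix $\epsilon$ small enough. Then $f$ has opposite signs as $u\to\pm\infty$, and all its zeros satisfy
$$|u|\le K_\epsilon(1+|b||x_0|). \tag{7}$$
By (6) and dominated convergence, $f$ and $\partial_uf$ are jointly continuous, and $f$ is analytic in $u$. So $f$ has finitely many zeros, and it changes sign at one of them at least.

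*Step 2: A continuous choice of zeros.*

At $(\nu^*,\omega^*)$, we have $\partial_uf(a_s^*)=Y'(s)/\Delta-1\ne0$. Choose small closed intervals $J_s$ around $a_s^*$, a compact neighborhood $\mathcal U$ of $\nu^*$ in $\mathcal M$, and a small $r>0$, with the following property. Whenever $\nu\in\mathcal U$, $|b||x_0|\le r$ and $\omega$ is near $\omega^*$, the function $f$ has exactly one zero in each $J_s$, and that zero is interior and simple. Let $\Psi(\nu)\in\mathbb R^2$ be the pair of these zeros at $\omega^*$.

Fix $\omega$. If $|b||x_0|\le r$, let $\mathcal Z(x_0,\nu)$ consist of the zero in $J_{s(x_0)}$. Otherwise, let it consist of all zeros at which $f$ changes sign. Sign changes survive small perturbations. Thus $\mathcal Z$ is lower semicontinuous in $\nu$. It is also piecewise lower semicontinuous, hence measurable, in $x_0$.

Consider the set of measurable selections from $\mathcal Z(\cdot,\nu)$, as a subset of $L^1(N(0,1))$. It is nonempty and closed. It is *decomposable*: splicing two members along a measurable set gives a member. It is lower semicontinuous in $\nu$, as one sees by selecting nearest points and using (7) and dominated convergence.

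By the theorem of Fryszkowski (1983), a lower semicontinuous correspondence from a compact metric space into $L^1$ of a nonatomic probability space has a continuous selection if its values are nonempty, closed and decomposable. Let $\nu\mapsto e_\nu$ be such a selection. Let $\Theta_\omega(\nu)$ be the distribution of $bx_0+\gamma e_\nu(x_0)$. The map $\Theta_\omega$ is continuous on $\mathcal U$.

On $\{|b||x_0|\le r\}$, we have $|bx_0+\gamma e_\nu(x_0)|\le M$, provided $r$ and the $J_s$ are small. By (7), the complementary event contributes at most
$$E\big[\mathbf 1\{|b||x_0|>r\}\,e^{K_\epsilon(1+|b|^2x_0^2)}\big]$$
to the integral that defines $\mathcal M$. This tends to zero with $b$. So $\Theta_\omega(\mathcal U)\subseteq\mathcal M$ for $\omega$ near $\omega^*$.

As $\omega\to\omega^*$, uniqueness of the zeros in $J_s$ and (7) imply that $e_\nu\to\Psi_{s(\cdot)}(\nu)$ in $L^1$, uniformly on $\mathcal U$. Hence $\Theta_\omega\to\iota\circ\Psi$ uniformly.

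*Step 3: A fixed point.*

Consider the smooth map $a\mapsto\big(f(a_s;0,\iota(a),\omega^*)\big)_{s=0,1}$, and put $d=a_1-a_0$. By the translation property, its first component is $(\gamma^*_i-1)a_0$ plus a function of $d$. The difference between its components is $\Delta(d\gamma^*)-d$, where the argument of $\Delta$ is the regime shift. In these coordinates, the Jacobian at $a^*$ is triangular, with diagonal entries
$$\gamma_i^*-1\ne0\qquad\text{and}\qquad\frac{\partial_z\Delta(z\delta)|_{z=1}}{\Delta}-1\ne0 .$$
By implicit differentiation, $I-D(\Psi\circ\iota)$ at $a^*$ is this map's Jacobian multiplied by $\operatorname{diag}(\partial_uf(a_s^*))^{-1}$. So $a^*$ is an isolated fixed point of $\Psi\circ\iota$, with index $\pm1$.

The fixed-point index is defined on compact convex subsets of normed spaces. It is homotopy invariant, it is unchanged when the order of a composition is reversed, and it is nonzero only if there is a fixed point (Granas and Dugundji (2003, §12)). Thus $\nu^*$ is an isolated fixed point of $\iota\circ\Psi$ with nonzero index.

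Use the straight-line homotopy from $\iota\circ\Psi$ to $\Theta_\omega$. It shows that any given neighborhood of $\nu^*$ contains a fixed point $\nu$ of $\Theta_\omega$, for every $\omega$ sufficiently close to $\omega^*$. The rule $e_\nu$ is then an equilibrium, and it grows at most linearly by (7). It is close in $L^1$ to the biased equilibrium of $\omega^*$, so it is biased too. ■
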